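# Dimension-independent complexity of optimality certificates for bilinear elliptic control with total variation penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial branch-and-bound proves global optimality by covering the feasible set with convex sets, each of which yields a sufficiently good dual bound. We determine how many such sets are needed for an elliptic control problem with a bilinear term and a total variation penalty on the unit cube of dimension $n\le 3$. For tolerance $\varepsilon$, the worst-case number is $\exp(\Theta(\varepsilon^{-1/4}))$ in each of these dimensions. Without the penalty it is $\exp(\Theta(\varepsilon^{-n/2}))$.

The upper bound is attained by a randomly perturbed proximal point method. It rests on a Gaussian width estimate for near-minimizers of the prescribed mean curvature functional, which needs no nondegeneracy assumption. The lower bound holds for all convex relaxations and branching rules, and also for deterministic algorithms with oracle access to the objective.

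## 1 Introduction

Dual bounds for nonconvex PDE-constrained problems are a recent subject. Leyffer and Manns [13] introduced locally averaged McCormick relaxations of bilinear state equations and verified their assumptions on an interval. Kaltenbacher and Manns [12] applied them to inverse problems, and Pokotylo and Manns [17] extended the theory to dimensions two and three. These bounds are intended for the nodes of a spatial branch-and-bound tree. We ask how large this tree has to be, and how its size depends on the dimension of the domain.

We consider the first model problem of [17] for the Laplacian on $\Omega=(0,1)^n$, $n\in\{1,2,3\}$:

$$
\min_{u,w}\ j_0(u)+\int_\Omega cw+\alpha\operatorname{TV}(w)
\quad\text{s.t.}\quad -\Delta u+wu=f,\quad u\in H^1_0(\Omega),\quad w\in W .
\tag{OCP}
$$

Here $W=\{w\in L^\infty(\Omega): w_\ell\le w\le w_u\}$ with $-n\pi^2<w_\ell<w_u$. We assume $\alpha\ge0$ and $f,c\in L^\infty(\Omega)$, and that $j_0:L^1(\Omega)\to\mathbb R$ is convex and $L$-Lipschitz. We call $c$ *regular* if its extension by even reflection across the faces of $\Omega$ is of class $C^{1,1/2}$; an example is $c=0$. The tracking functional $\frac12\|u-u_d\|_{L^2}^2$ with $u_d\in L^\infty(\Omega)$ is covered, because it agrees with a Huber functional on the convex hull of all states.

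Let $m$ be the optimal value of (OCP). An *$\varepsilon$-certificate* is a finite family of convex subsets of $H^1_0(\Omega)\times W$ that cover the feasible set and on each of which the objective is at least $m-\varepsilon$. The relaxations at the leaves of a completed spatial branch-and-bound tree form such a family, whichever branching rule, valid inequalities and feasibility-preserving bound tightening are used. We denote the smallest size of an $\varepsilon$-certificate by $N(\varepsilon)$.

**Theorem 1.1.** *Fix $n$, $w_\ell$ and $w_u$. The following statements hold for all small $\varepsilon>0$, with constants $C$ independent of $\varepsilon$.*

1. *If $\alpha>0$ and $c$ is regular, then $\log N(\varepsilon)\le C\varepsilon^{-1/4}$. A randomized algorithm finds an $\varepsilon$-certificate and an $\varepsilon$-optimal control with high probability by solving $\exp(C\varepsilon^{-1/4})$ convex problems.*
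2. *For every $\alpha>0$ there is an instance with regular $c$, independent of $\varepsilon$, for which $\log N(\varepsilon)\ge \varepsilon^{-1/4}/C$.*
3. *If $\alpha=0$, then $\log N(\varepsilon)\le C\varepsilon^{-n/2}$, and there is an instance with regular $c$ for which $\log N(\varepsilon)\ge\varepsilon^{-n/2}/C$.*
4. *For every $\alpha>0$ there are $f$, $j_0$ and a bounded family $(c_\varepsilon)\subset L^\infty(\Omega)$ such that $\log N(\varepsilon)\ge\varepsilon^{-(n+1)/8}/C$ for $c=c_\varepsilon$.*

Thus the penalty removes the dimension from the exponent, and by the last statement this effect requires some regularity of $c$. The compactness provided by the penalty does not explain it: covering all controls of bounded total variation with the relaxations of Section 3 leads to the exponent $n/4$. The reason is geometric. Level sets of near-optimal controls nearly minimize a prescribed mean curvature functional. On each boundary component of a minimizer, the second variation vanishes in at most one direction. Near-optimal controls therefore behave like functions of bounded variation in one variable.

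The closest complexity result we know of is due to Houska and Chachuat [11], who prove run-time upper bounds for complete search in Hilbert spaces under regularity conditions on the objective and the constraint set. The works [12, 13, 17] analyze individual relaxations and do not bound the tree size. We are not aware of earlier matching bounds for (OCP). On the geometric side, De Castro, Duval and Petit [8] study exposed faces of the total variation ball in the plane and prove stability under a nondegeneracy condition. Our worst case is the degenerate one.

Several of our tools are borrowed. Convexification by a quadratic term is the idea of $\alpha$BB [2], and the role of the near-optimal set is familiar from the cluster problem [9]. Localized Gaussian widths are used in the same way for constrained least squares [5]. The replacement of a set by an almost minimal one comes from [1, 7], and its combination with a Lyapunov–Schmidt reduction from [6]. The lower bounds use the midpoint argument of [14] and a resisting oracle [16].

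Section 2 fixes notation. Section 3 introduces the relaxations and analyzes the algorithm under an assumption on Gaussian widths, which we verify in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Notation and Constants

The letter $C$ denotes positive constants that may change from line to line. In the upper bounds they depend only on $n$, $\alpha$, $w_\ell$, $w_u$, $L$, $\|f\|_{L^\infty}$ and the relevant norm of $c$.

**Vector spaces.** Let $\mathbb T=\mathbb R^n/2\mathbb Z^n$. We identify controls with their even extensions to $\mathbb T$ and set $\|w\|_{-1}^2=\int_{\mathbb T}w\,(1-\Delta)^{-1}w$. Then

$$
\Big|\int_\Omega w\varphi\Big|\le \|w\|_{-1}\|\varphi\|_{H^1(\Omega)}\qquad\text{for all }\varphi\in H^1(\Omega).
\tag{2.1}
$$

We write $X$ for $H^{-1}(\mathbb T)$ with the norm $\|\cdot\|=\sqrt K\,\|\cdot\|_{-1}$ and inner product $(\cdot,\cdot)$, where $K$ is the constant of Lemma 3.1.

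**Operators.** For $w\in W$, the operator $-\Delta+w$ is coercive on $H_0^1(\Omega)$. We set $S(w)=(-\Delta+w)^{-1}f$ and denote the reduced objective by

$$F(w)=j_0(S(w))+\int_\Omega cw+\alpha\operatorname{TV}(w).$$

The odd extension of $p=(-\Delta+w)^{-1}\zeta$ solves the corresponding equation on $\mathbb T$. Elliptic regularity, first in $H^2\subset L^\infty$ and then in $W^{2,6}$, gives

$$
\|p\|_{C^{1,1/2}(\mathbb T)}\le C\|\zeta\|_{L^\infty}.
\tag{2.2}
$$

**Covering numbers and Gaussian widths.** Let $\mathcal N(T,s)$ be the smallest number of balls of radius $s$ in $X$ that cover $T$. On a compact manifold of dimension $k$, the unit ball of $H^1$ can be covered by $\exp(Cs^{-k})$ balls of radius $s$ in $L^2$ [3]. Applying $(1-\Delta)^{1/2}$ on $\mathbb T$ gives

$$
\log\mathcal N(W,s)\le Cs^{-n}.
\tag{2.3}
$$

Let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace $V\subset X$. We set $\omega(T)=\mathbb E\sup_{x\in T}|(\xi,x)|$ and $\omega(\emptyset)=0$. All our estimates for $\omega$ are uniform in $V$. If $\|x\|\le r$ on $T$, Dudley's inequality [20, §8.1] states

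$$
\omega(T)\le C\int_0^r\sqrt{\log (2\mathcal N(T,s))}\,ds .
\tag{2.4}
$$

## 3 Relaxation on balls and randomized covering

**Relaxations.** The nonconvexity of (OCP) is controlled by the $H^{-1}$-norm of the control. We write $S'(w_0)d=-(-\Delta+w_0)^{-1}(S(w_0)d)$.

**Lemma 3.1.** *There is $K>0$ such that, for all $w,w_0\in W$,*

$$L\,\|S(w)-S(w_0)-S'(w_0)(w-w_0)\|_{L^1}\le K\|w-w_0\|_{-1}^2=\|w-w_0\|^2 .$$

*Proof.* Let $u_0=S(w_0)$ and $v=S(w)-u_0$. Then

$$(-\Delta+w)v=-u_0(w-w_0).\tag{3.1}$$

Testing with $v$ and using (2.1) and (2.2) gives $\|v\|_{H^1}\le C\|w-w_0\|_{-1}$. For $\|\zeta\|_{L^\infty}\le L$ and $p=(-\Delta+w_0)^{-1}\zeta$, we obtain

$$
\int_\Omega\zeta\,\big(v-S'(w_0)(w-w_0)\big)=-\int_\Omega pv\,(w-w_0)\le\|pv\|_{H^1}\|w-w_0\|_{-1}\le K\|w-w_0\|_{-1}^2 .\qquad\square
$$

For $y\in X$ and $R\ge0$, we define

$$
\begin{aligned}
\mathcal C(y,R)&=\big\{(u,w)\in H_0^1(\Omega)\times W:\ L\|u-S(w)\|_{L^1}+\|w-y\|^2\le R^2\big\},\\
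M(y)&=\min_{w\in W}\ F(w)+\|w-y\|^2 .
\end{aligned}
\tag{3.2}
$$

**Proposition 3.2.** *The problem defining $M(y)$ is convex and has a solution. The set $\mathcal C(y,R)$ is convex and contains every feasible pair with $\|w-y\|\le R$. On this set, the objective is at least $M(y)-R^2$.*

*Proof.* By Lemma 3.1, the function $w\mapsto\int\zeta S(w)+\|w-y\|^2$ is convex on $W$ whenever $\|\zeta\|_{L^\infty}\le L$. Both $j_0$ and $L\|\cdot\|_{L^1}$ are suprema of affine functions with such slopes $\zeta$, which proves both convexity claims. Existence follows from weak lower semicontinuity in $L^2(\Omega)$. The inclusion is immediate. On $\mathcal C(y,R)$, the objective is at least

$$F(w)-L\|u-S(w)\|_{L^1}\ge F(w)+\|w-y\|^2-R^2.\qquad\square$$

Since $M(y)\ge m$, every covering of $W$ by balls of radius $\sqrt\varepsilon$ yields an $\varepsilon$-certificate. With (2.3), this proves the upper bound in Theorem 1.1(3).

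*Remark 3.3.* These bounds can be obtained by adding linear inequalities to the McCormick relaxation, whose state equation is $-\Delta u+z=f$. With $w_0,u_0,p$ as in the proof of Lemma 3.1, all feasible points with $z=uw$ and $\|w-y\|\le R$ satisfy

$$\int_\Omega p\,(z-u_0w-w_0u+u_0w_0)\le R^2-\|y-w_0\|^2+2(y-w_0,w-w_0).$$

Conversely, the inequalities with $w_0=w$ imply $(u,w)\in\mathcal C(y,R)$. As in a McCormick inequality, the product $(u-u_0)(w-w_0)$ is bounded, but now in the duality between $H^1$ and $H^{-1}$.

**Assumption.** To improve on (2.3), we use large balls with randomly displaced centers. For $w\in W$, consider the nonnegative convex function

$$H_w(v)=F(v)-m+\|v-w\|^2,\qquad v\in W.$$

Fix $r_0\ge1$ such that $H_w(w_\ell)\le r_0^2$ for all $w\in W$.

**Assumption 3.4.** *There is $C_1>0$ such that, for all $w\in W$ and $0<r\le r_0$,*

$$\omega\big(\{v-w:\ v\in W,\ H_w(v)\le2r^2\}\big)\le C_1r^{3/4}.$$

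**Algorithm.** Let $\varepsilon\in(0,1)$, $r_k=2^{-k}r_0$ and $\kappa=1/(64C_1)$. Let $k^*$ be the first index with $r_{k^*}^2\le\varepsilon$. Let $V$ be the space of piecewise constant controls on a uniform grid of mesh size $h$, and let $\Pi$ be the $X$-orthogonal projection onto $V$. Comparison with local averaging gives $\|w-\Pi w\|\le Ch$ on $W$. We choose $h$ of order $\sqrt\varepsilon$ so that this error is at most $r_{k^*}/8$. In particular, $\dim V\le C\varepsilon^{-n/2}$.

One *run* starts from $z_0=w_\ell$ and computes, for $k=0,\dots,k^*$,

$$
y_k=\Pi z_k+\kappa r_k^{5/4}\xi_k,\qquad z_{k+1}\in\operatorname*{arg\,min}_{v\in W}\ F(v)+\|v-y_k\|^2,
$$

where the $\xi_k$ are independent copies of $\xi$. After a number of independent runs, let $\bar m$ be the smallest value of $F$ found. The algorithm returns the corresponding control and the sets $\mathcal C(y,R_y)$ with

$$R_y^2=M(y)-\bar m+\varepsilon,$$

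for all computed centers $y$ for which this number is nonnegative.

**Lemma 3.5.** *Let Assumption 3.4 hold and fix $w\in W$. Conditionally on a history with $H_w(z_k)\le r_k^2$, the inequality*

$$
M(y_k)-m-\|w-y_k\|^2\ \ge\ \tfrac34H_w(z_{k+1})-\tfrac18r_k^2
\tag{3.3}
$$

*holds with probability at least $\pi_k=\frac12\exp\big(-r_k^{-1/2}/(2\kappa^2)\big)$.*

*Proof.* We write $r,y,z$ for $r_k,y_k,z_k$, and set $\sigma=\kappa r^{5/4}$ and $T=\{H_w\le2r^2\}$. The set

$$\mathcal S=\{\eta\in V:\ |(\eta,v-w)|\le r^2/32\text{ for all }v\in T\}$$

is symmetric, and Markov's inequality gives $\mathbb P(\sigma\xi\in\mathcal S)\ge\frac12$. The vector $a=\Pi(z-w)$ has norm at most $r$. Symmetrizing the Gaussian density, we find

$$
\mathbb P(a+\sigma\xi\in\mathcal S)=e^{-\|a\|^2/(2\sigma^2)}\,\mathbb E\big[1_{\mathcal S}(\sigma\xi)\cosh\big((a,\xi)/\sigma\big)\big]\ge\pi_k .
$$

Suppose that $\eta=a+\sigma\xi_k\in\mathcal S$. We have $y-w=\eta-(I-\Pi)w$, and $|((I-\Pi)w,v-w)|\le 2(r/8)^2$ for $v\in W$. Hence the affine function $\ell(v)=2(y-w,v-w)$ satisfies $|\ell|\le r^2/8$ on $T$.

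If $2r^2<H_w(v)<\infty$, put $t=r^2/H_w(v)$. By convexity, $z$ and $z+t(v-z)$ both lie in $T$. Extrapolating $\ell$ along this segment gives

$$|\ell(v)|\le\tfrac18r^2+\tfrac14H_w(v),$$

so this bound holds on all of $W$. The left-hand side of (3.3) equals $H_w(z_{k+1})-\ell(z_{k+1})$, and the claim follows. $\square$

**Theorem 3.6.** *Let Assumption 3.4 hold and let $\beta\in(0,1)$. After $\lceil\exp(C\varepsilon^{-1/4})\log(2/\beta)\rceil$ runs, with probability at least $1-\beta$, we have $\bar m\le m+\varepsilon/2$ and the returned sets form an $\varepsilon$-certificate.*

*Proof.* We say that $y$ *covers* $w$ if $\|w-y\|^2\le M(y)-m+\varepsilon/2$.

**A fixed control.** If (3.3) holds, then $y_k$ covers $w$ or $H_w(z_{k+1})\le r_k^2/6\le r_{k+1}^2$. For $k=k^*$, the first alternative always follows. By induction, one run covers a given $w$ with probability at least

$$\pi_*=\prod_{k=0}^{k^*}\pi_k\ge\exp(-C\varepsilon^{-1/4}).$$

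If $w$ minimizes $F$, the left-hand side of (3.3) is nonpositive, so the second alternative always follows. One run therefore achieves $F(z_{k^*+1})\le m+\varepsilon/2$ with probability at least $\pi_*$.

**All controls simultaneously.** Select one center uniformly at random from each run and map it to $(y,M(y)-\|y\|^2)\in V\times\mathbb R$. The resulting points are independent and identically distributed. Covering $w$ means lying in a certain closed half-space, whose probability is at least $\pi'=\pi_*/(k^*+1)$.

By the $\varepsilon$-net theorem [4, 10], a sample of size

$$\frac C{\pi'}\Big(d\log\frac{2}{\pi'}+\log\frac2\beta\Big)$$

from a distribution on $\mathbb R^d$ meets all half-spaces of probability at least $\pi'$, except with probability $\beta/2$. Here $d=\dim V+1\le C\varepsilon^{-n/2}$.

With probability at least $1-\beta$, therefore, $\bar m\le m+\varepsilon/2$ and every $w\in W$ is covered by some center $y$. Then $\|w-y\|\le R_y$. By Proposition 3.2, the objective is at least $\bar m-\varepsilon\ge m-\varepsilon$ on each returned set. $\square$

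## 4 Verification of the assumption for the model problem

Throughout this section, $\alpha>0$ and $c$ is regular. We verify Assumption 3.4, which completes the proof of Theorem 1.1(1).

### 4.1 Reduction to a prescribed mean curvature problem

Fix $\Lambda\ge1$ and let $\mathcal G=\{g:\|g\|_{C^{1,1/2}(\mathbb T)}\le\Lambda\}$. For $g\in\mathcal G$ and $w:\mathbb T\to[0,1]$, we define the energy and its *deficit* by

$$\Phi_g(w)=\operatorname{TV}_{\mathbb T}(w)+\int_{\mathbb T}gw,\qquad D_g(w)=\Phi_g(w)-\min_{0\le v\le1}\Phi_g(v).$$

We identify sets with their indicator functions and write $P(E)$ for the perimeter in $\mathbb T$. The coarea formula gives

$$D_g(w)=\int_0^1D_g(\{w>t\})\,dt.\tag{4.1}$$

The following estimate is proved in the next two subsections.

**Theorem 4.1.** *There is $C=C(\Lambda,K)$ such that, for all $g\in\mathcal G$, $w_0\in X$ and $0<r\le\Lambda$,*

$$\omega\big(\{w-w_0:\ 0\le w\le1,\ D_g(w)\le r^2,\ \|w-w_0\|\le r\}\big)\le Cr^{3/4}.$$

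**Corollary 4.2.** *Assumption 3.4 holds.*

*Proof.* Let $\hat w$ minimize $H_w$ and let $\hat u=S(\hat w)$. By Lemma 3.1, $H_w(v)$ differs from the convex function

$$j_0\big(\hat u+S'(\hat w)(v-\hat w)\big)+\int_\Omega cv+\alpha\operatorname{TV}(v)+2(\hat w-w,v)$$

by a constant plus $O(\|v-\hat w\|^2)$. Restricting to segments that start at $\hat w$ shows that $\hat w$ also minimizes this function on $W$.

The sum and chain rules for subdifferentials provide $\zeta\in\partial j_0(\hat u)$, with $\|\zeta\|_{L^\infty}\le L$, such that $\hat w$ minimizes $G(v)=\alpha\big(\operatorname{TV}(v)+\int_\Omega gv\big)$ on $W$. Here

$$\alpha g=c-\hat up+2^{n+1}K(1-\Delta)^{-1}(\hat w-w),\qquad p=(-\Delta+\hat w)^{-1}\zeta .$$

Since $\hat u$ and $p$ are odd, $g$ is even. By (2.2), elliptic regularity on $\mathbb T$ and the regularity of $c$, we have $g\in\mathcal G$ for some $\Lambda$ independent of $w$. The subgradient inequality for $j_0$ and Lemma 3.1 yield

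$$G(v)-G(\hat w)\le H_w(v)-H_w(\hat w)\le H_w(v).$$

The total variation on $\mathbb T$ is at least the sum of the variations on the $2^n$ reflected copies of $\Omega$, with equality for even functions. Hence even extension maps minimizers on $\Omega$ to minimizers on $\mathbb T$, and

$$D_g\Big(\frac{v-w_\ell}{w_u-w_\ell}\Big)\le C\,H_w(v).$$

Since also $\|v-w\|^2\le H_w(v)$, Theorem 4.1 applies with $Cr$ in place of $r$, after enlarging $\Lambda$. $\square$

### 4.2 Structure of sets with small deficit

Let $n\in\{2,3\}$. We call $E\subset\mathbb T$ *almost minimal* if $P(E)\le P(E')+(\Lambda+1)|E\triangle E'|$ for all $E'$.

Let $g_0\in\mathcal G$ and $D_{g_0}(E_0)=0$. Then $E_0$ is almost minimal. By the regularity theory for such sets [15, Part III] and Schauder estimates, $\Sigma=\partial E_0$ is a compact embedded hypersurface of class $C^3$, possibly empty. Let $\Sigma_1,\dots,\Sigma_I$ be its components, $\nu$ its outer normal and $B=\nabla\nu$.

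Fix $s_0>0$ so that $(x,s)\mapsto x+s\nu(x)$ is a diffeomorphism from $\Sigma\times[-s_0,s_0]$ onto its image. Its Jacobian is $J(x,s)=\det(\mathrm{Id}+sB(x))$. For $\|v\|_{C^1(\Sigma)}<s_0$, let $E_v$ be the deformation of $E_0$ with boundary $\{x+v(x)\nu(x)\}$. We use the following known consequence of the regularity theory; see [1, §4] and [7].

> **(R)** For every $\eta\in(0,s_0)$ there is $\eta'>0$ such that every almost minimal set $E$ with $|E\triangle E_0|<\eta'$ equals $E_v$ for some $v$ with $\|v\|_{C^1}\le\eta$. If $\Sigma$ is empty, this means $E=E_0$.

For $\varphi\in H^1(\mathbb T)$, put $\tilde\varphi(x,s)=\varphi(x+s\nu)J(x,s)$ and $N_\varphi(x)=\|\tilde\varphi(x,\cdot)\|_{H^1(-s_0,s_0)}$. Then $\|N_\varphi\|_{L^2(\Sigma)}\le C\|\varphi\|_{H^1}$, and the one-dimensional Sobolev embedding gives

$$|\tilde\varphi(x,s)|\le CN_\varphi(x),\qquad|\tilde\varphi(x,s)-\tilde\varphi(x,s')|\le|s-s'|^{1/2}N_\varphi(x).\tag{4.2}$$

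Since $\int(1_{E_v}-1_{E_{v'}})\varphi=\int_\Sigma\int_{v'}^v\tilde\varphi\,ds$, it follows that

$$\|1_{E_v}-1_{E_{v'}}\|+\|1_{E_v}-1_{E_{v'}}\|_{L^1}\le C\|v-v'\|_{L^2(\Sigma)}.\tag{4.3}$$

The next lemma shows that each boundary component has only one degree of freedom.

**Lemma 4.3.** *There are $\eta\in(0,s_0)$ and $C_0>0$ with the following property. For every $g\in\mathcal G$ with $\|g-g_0\|_{C^1}<\eta$, there is a $C_0$-Lipschitz map $v_g:[-\eta,\eta]^I\to C^1(\Sigma)$, with values of norm less than $s_0$, such that:*

1. *If $\|v\|_{C^1}\le\eta$ and $t_i$ is the mean of $v$ over $\Sigma_i$, then $\|v-v_g(t)\|_{H^1(\Sigma)}\le C_0D_g(E_v)^{1/2}$.*
2. *We have $1_{E_{v_g(t)}}=1_{E_0}+\sum_i\Gamma_i(t_i)$ for continuous curves $\Gamma_i$ in $X$ that satisfy*

$$\|\Gamma_i(\tau)\|\le C_0,\qquad\|\Gamma_i(\tau+s)-2\Gamma_i(\tau)+\Gamma_i(\tau-s)\|\le C_0|s|^{3/2}.\tag{4.4}$$

*Proof.* Up to an additive constant, $\Phi_g(E_v)$ equals

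$$
A_g(v)=\int_\Sigma\Big[J(x,v)\sqrt{1+|(\mathrm{Id}+vB)^{-1}\nabla v|^2}+\int_0^{v}g(x+s\nu)J(x,s)\,ds\Big].
$$

**Second variation.** We have $A_{g_0}''(0)[\psi,\psi]=\int_\Sigma|\nabla\psi|^2+q\psi^2$ for a continuous function $q$, and this form is nonnegative by minimality. On each connected $\Sigma_i$, the first eigenvalue of $-\Delta_\Sigma+q$ is simple and has a positive eigenfunction. The kernel of the form therefore meets

$$Z=\Big\{\psi\in H^1(\Sigma):\int_{\Sigma_i}\psi=0\text{ for all }i\Big\}$$

only in zero. By Rellich's theorem, the form is coercive on $Z$. The coefficients of $A_g''(v)$ depend continuously, in the supremum norm, on $(g,v)\in C^1\times C^1$. Hence

$$A_g''(v)[\psi,\psi]\ge C^{-1}\|\psi\|_{H^1}^2\qquad\text{for }\psi\in Z\text{ and }(g,v)\text{ near }(g_0,0).\tag{4.5}$$

**Construction of $v_g$.** The Euler–Lagrange operator of $A_g$ has the form

$$\mathcal E(g,v)=\mathcal E_0(v)+g(x+v\nu)J(x,v).$$

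Since $B$ is of class $C^1$ and $W^{2,4}(\Sigma)\subset C^1(\Sigma)$, the quasilinear operator $\mathcal E_0$ is smooth from a neighborhood of zero in $W^{2,4}$ to $L^4$. The map $\mathcal E$ is continuously differentiable in $(g,v)\in C^1(\mathbb T)\times W^{2,4}$, and $\mathcal E(g_0,0)=0$. Moreover, $D_v\mathcal E(g,\cdot)$ is $\frac12$-Hölder continuous, uniformly over $g\in\mathcal G$.

On each $\Sigma_i$, we solve

$$\mathcal E(g,v)=\mu_i,\qquad\frac1{|\Sigma_i|}\int_{\Sigma_i}v=t_i$$

for $(v,\mu_i)\in W^{2,4}(\Sigma_i)\times\mathbb R$. The linearization at $(g_0,0)$ maps $(\psi,\mu)$ to the pair consisting of $-\Delta_\Sigma\psi+q\psi-\mu$ and the mean of $\psi$. It is Fredholm of index zero, and it is injective by (4.5). The implicit function theorem gives a solution $v_{g,i}(t_i)$ for $(g,t_i)$ near $(g_0,0)$.

The derivative of the solution in $t_i$ is the inverse of the linearization at the solution, applied to $(0,1)$. It is thus uniformly bounded, and consequently uniformly $\frac12$-Hölder continuous in $t_i$ with values in $W^{2,4}$. We let $v_g(t)$ equal $v_{g,i}(t_i)$ on $\Sigma_i$.

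**First claim.** We have $v-v_g(t)\in Z$, and $A_g'(v_g(t))$ vanishes on $Z$. For small $\eta$, Taylor's formula and (4.5) give

$$D_g(E_v)\ge A_g(v)-A_g(v_g(t))\ge C^{-1}\|v-v_g(t)\|_{H^1}^2.$$

**Second claim.** Define $\Gamma_i(\tau)$ by $\int\Gamma_i(\tau)\varphi=\int_{\Sigma_i}\int_0^{v_{g,i}(\tau)}\tilde\varphi\,ds$. The derivative of this expression in $\tau$ is

$$\int_{\Sigma_i}\tilde\varphi\big(x,v_{g,i}(\tau)\big)\,\partial_\tau v_{g,i}(\tau).$$

By (4.2), it is bounded and $\frac12$-Hölder continuous with constant $C\|\varphi\|_{H^1}$. This implies continuity and (4.4). $\square$

### 4.3 Estimation of the Gaussian width

We first estimate the width of a class of small remainders by local averaging.

**Lemma 4.4.** *For $0<\delta\le1$, the set $\mathcal R_\delta=\{e:\|e\|_{L^1(\mathbb T)}\le\delta,\ \operatorname{TV}_{\mathbb T}(e)\le1\}$ satisfies $\omega(\mathcal R_\delta)\le C\delta^{1/2}\log(2/\delta)$.*

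*Proof.* Let $P_k$ denote averaging over the $2^{kn}$ dyadic cubes $Q$ of $\mathbb T$, and let $P_{-1}=0$. Since $H^1\subset L^6$, we have $\|1_Q\|/|Q|\le C|Q|^{-1/6}\le C2^{k/2}$. The bound for a maximum of Gaussian variables gives

$$\mathbb E\max_Q|(\xi,1_Q)|/|Q|\le C2^{k/2}\sqrt{k+1}.$$

For $e\in\mathcal R_\delta$, the series $e=\sum_k(P_k-P_{k-1})e$ converges in $L^{6/5}\subset X$. By the Poincaré inequality, its $k$-th term has $L^1$-norm at most $C\min\{\delta,2^{-k}\}$. Hence

$$\omega(\mathcal R_\delta)\le C\sum_{k\ge0}2^{k/2}\sqrt{k+1}\,\min\{\delta,2^{-k}\}\le C\delta^{1/2}\log(2/\delta).\qquad\square$$

**Lemma 4.5.** *Let $n\in\{2,3\}$ and $g\in\mathcal G$. There are a convex set $\mathcal H\subset X$ and sets $T_d\subset X$, increasing in $d\in[0,1]$, with the following properties. The constants do not depend on $g$.*

1. *$\log\mathcal N(\mathcal H,s)\le Cs^{-1/2}$ for all $s>0$.*
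2. *$\|e\|\le Cd$ for $e\in T_d$, and $\omega(T_d)\le Cd\log(2/d)$ for $d>0$.*
3. *If $D_g(E)=d^2<\infty$, then $1_E=a+e+e'$ with $a\in\mathcal H$, $e\in T_{\min\{d,1\}}$ and*

$$|e'|\le1,\qquad\|e'\|_{L^1}\le Cd^2,\qquad\operatorname{TV}_{\mathbb T}(e')\le C(1+d^2).$$

*Proof.* **Finitely many charts.** We have $P(E)\le D_g(E)+C$, and $\mathcal G$ is compact in $C^1$. Hence every sequence $(g_k,E_k)$ with $D_{g_k}(E_k)\to0$ has a subsequence converging in $C^1\times L^1$ to a pair with zero deficit. In particular, the pairs $(g_0,E_0)$ with zero deficit form a compact set.

We cover this set by finitely many *charts*

$$\{(g,E):\ \|g-g_0\|_{C^1}<\eta,\ |E\triangle E_0|<\eta'\},$$

with $\eta$ from Lemma 4.3 and $\eta'$ from (R). By the same compactness, there is $d_0\in(0,1]$ such that every pair with $D_g(E)\le d_0^2$ lies in a chart. We take one constant $C_0$ for all charts. For the given $g$, we use only the charts with $\|g-g_0\|_{C^1}<\eta$.

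**First claim.** Let $\mathcal H$ be the Minkowski sum, over these charts, of the absolutely convex hulls of the curves $\Gamma_i$ and of the points $1_{E_0}$. It contains all functions $1_{E_{v_g(t)}}$. The number of summands is bounded, so the claim follows from (4.4) and Lemma A.1.

**Second claim.** Let $T_d$ consist of zero and all differences $1_{E_v}-1_{E_{v_g(t)}}$ from these charts with $\|v\|_{C^1}\le\eta$ and $\|v-v_g(t)\|_{H^1}\le C_0d$. Its elements have bounded total variation, and their norm is at most $Cd$ by (4.3).

We discretize $t$ in $[-\eta,\eta]^I$ and $v-v_g(t)$ in $L^2(\Sigma)$. Since $\dim\Sigma\le2$, (4.3) shows that, for $0<s\le d$, the set $T_d$ has an $s$-net in the norm $\|\cdot\|+\|\cdot\|_{L^1}$ of logarithmic size at most

$$C\log(2/s)+C(d/s)^2.$$

Let $T'\subset T_d$ be such a net for $s=d^2$. Then $T_d\subset T'+C\mathcal R_{d^2}$, and (2.4) gives

$$\omega(T')\le C\int_0^{Cd}\Big(\sqrt{\log(2/d)}+\frac d{\max\{s,d^2\}}\Big)ds\le Cd\log(2/d).$$

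Lemma 4.4 gives the same bound for $\mathcal R_{d^2}$.

**Third claim.** If $d\le d_0$, let $E'$ minimize $\Phi_g(E')+|E'\triangle E|$. Then $E'$ is almost minimal and $D_g(E')+|E'\triangle E|\le d^2$. If $d>d_0$, let $E'$ be a set minimizing $\Phi_g$.

In both cases, $e'=1_E-1_{E'}$ satisfies the stated bounds, and $(g,E')$ lies in a chart. By (R), $E'=E_v$ with $\|v\|_{C^1}\le\eta$. Lemma 4.3 shows that $a=1_{E_{v_g(t)}}$ and $e=1_{E_v}-a$ have the required properties. $\square$

*Proof of Theorem 4.1.* For $n=1$, the functions in question have uniformly bounded variation. They lie in a fixed multiple of the closed absolutely convex hull of the curve $\tau\mapsto1_{(0,\tau)}$, $0\le\tau\le2$, which satisfies (4.4). Lemma A.1 and (2.4) prove the claim.

Let $n\in\{2,3\}$, and let $w$ be as in the theorem. For each $k$, (4.1) provides $\theta\in(0,1)$ such that the sets $E_i=\{w>(i+\theta)/k\}$, $0\le i<k$, have deficits $d_i^2$ with mean at most $r^2$. The mean of their indicator functions is uniformly within $1/k$ of $w$. It thus suffices to treat such means at distance at most $2r$ from $w_0$.

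Averaging the decompositions from Lemma 4.5, we write such a mean as $\bar a+\bar e+\bar e'$. We estimate the three parts separately.

First, $\bar e'\in C\mathcal R_{\min\{r^2,1\}}$. By Lemma 4.4, these functions form a set of width at most $Cr^{3/4}$. Since $|\bar e'|\le1$, we also have $\|\bar e'\|\le C\|\bar e'\|_{L^2}\le Cr$.

Second, $\|\bar e\|\le Cr$. The random variable

$$Y=\sum_{l\ge0}2^{3l/4}\sup_{e\in T_{2^{-l}}}|(\xi,e)|$$

satisfies $\mathbb EY\le C$, and $|(\xi,e)|\le2d^{3/4}Y$ for all $d\le1$ and $e\in T_d$. Jensen's inequality gives $|(\xi,\bar e)|\le2r^{3/4}Y$ for all $\bar e$ simultaneously.

Third, the two norm bounds imply $\|\bar a-w_0\|\le Cr$, and $\bar a\in\mathcal H$ by convexity. By (2.4), the differences $\bar a-w_0$ form a set of width at most

$$C\int_0^{Cr}(1+s^{-1/4})\,ds\le Cr^{3/4}.$$

Adding the three estimates completes the proof. $\square$

## 5 Lower bounds

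We construct instances with many global minimizers, no two of which can lie in the same set of a certificate.

### 5.1 Construction of the objective

Let $\psi=\prod_i\sin(\pi x_i)$, $\mu=n\pi^2+w_\ell>0$ and $f=\mu\psi$. All states are positive in $\Omega$, so a state determines its control. We may therefore define

$$\Psi(S(w))=\int_\Omega\psi^2w.$$

For $0<\delta\le w_u-w_\ell$, let $W_\delta=\{w_\ell\le w\le w_\ell+\delta\}$ and $\mathcal U=S(W_\delta)$. This set is convex, since a convex combination of positive states is the state of a pointwise weighted mean of their controls.

**Lemma 5.1.** *There are $\delta,\gamma,L>0$ such that $\Psi-\gamma\|\cdot\|_{H^1}^2$ is convex on $\mathcal U$ and*

$$|\Psi(u)-\Psi(u_0)|\le L\|u-u_0\|_{L^1}\qquad\text{for all }u\in S(W),\ u_0\in\mathcal U.$$

*Proof.* Let $u_0=S(w_0)$ with $w_0\in W_\delta$, and let $U=u_0/\psi$. The comparison principle gives $\mu/(\mu+\delta)\le U\le1$. Consequently,

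$$-\psi^{-2}\operatorname{div}(\psi^2\nabla U)=\mu-(n\pi^2+w_0)U\in[-\delta,\delta].$$

The operator $\psi^{-2}\operatorname{div}(\psi^2\nabla\,\cdot)=\sum_i\big(\partial_i^2+2\pi\cot(\pi x_i)\partial_i\big)$ is the Laplacian of a product of $n$ three-spheres of radius $1/\pi$, acting on functions of the distances $x_i$ from the north poles. The boundary of $\Omega$ corresponds to a set of codimension three, which is removable for bounded solutions. Elliptic regularity on this compact manifold gives $\|U-1\|_{C^1}\le C\delta$.

Put $q=1/U$ and $p=\psi^2/u_0=q^2u_0\in H_0^1(\Omega)$. The function

$$\Delta p=p\,\Big(2\frac{\Delta\psi}\psi-\frac{\Delta u_0}{u_0}+2|\nabla\log q|^2\Big)$$

is uniformly bounded. For $u=S(w)$ and $v=u-u_0$, testing (3.1) with $p$ gives

$$\Psi(u)-\Psi(u_0)=-\int_\Omega v\,(-\Delta+w)p .$$

This proves the Lipschitz estimate. Using (3.1) once more, we obtain

$$
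\begin{aligned}
\Psi(u)-\Psi(u_0)+\int_\Omega v\,(-\Delta+w_0)p
&=\int_\Omega q^2v\,(-\Delta+w)v\\
&=\int_\Omega|\nabla(qv)|^2+\big(w-|\nabla\log q|^2\big)(qv)^2 .
\end{aligned}
$$

For small $\delta$, the right-hand side is at least $\gamma\|v\|_{H^1}^2$, because $w_\ell-C\delta^2>-n\pi^2$. Thus $\Psi-\gamma\|\cdot\|_{H^1}^2$ has a supporting affine function at every point of $\mathcal U$. $\square$

Let $\phi$ be a continuous vector field on $\overline\Omega$ with $|\phi|\le1$, bounded divergence and vanishing normal component on $\partial\Omega$. We define

$$
j_0(u)=\inf_{\tilde u\in\mathcal U}\big\{\Psi(\tilde u)+L\|u-\tilde u\|_{L^1}\big\},\qquad c=-\psi^2+\alpha\operatorname{div}\phi .
\tag{5.1}
$$

The function $j_0$ is convex and $L$-Lipschitz. By Lemma 5.1, $j_0\ge\Psi$ on $S(W)$, with equality on $\mathcal U$. Therefore

$$F(w)\ge\alpha\Big(\operatorname{TV}(w)-\int_\Omega\phi\cdot Dw\Big)\ge0 .$$

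If $w\in W_\delta$ is *calibrated*, meaning that $Dw=\phi\,|Dw|$, then $F(w)=0=m$. For $\alpha=0$, every $w\in W_\delta$ is a minimizer.

### 5.2 Families of minimizers

Let $\Omega_0=(\frac14,\frac34)^n$.

**Lemma 5.2.** *Suppose that $w_s=w_0+\sum_{i=1}^Is_ib_i\in W_\delta$ is a global minimizer for every $s\in\{0,1\}^I$, where $I\ge8$. Suppose further that there are $\rho>0$ and functions $\varphi_i\in H_0^1(\Omega_0)$ with disjoint supports such that*

$$\|\varphi_i\|_{H^1}^2\le\frac CI,\qquad\int b_i\varphi_i\ge\frac\rho{CI},\qquad\int b_i\varphi_l=0\quad(i\ne l).$$

*Then at least $2^{I/8}$ of the states $u_s=S(w_s)$ have pairwise $H^1$-distances at least $\rho/C$, and $N(\varepsilon)\ge2^{I/8}$ for $\varepsilon\le\rho^2/C$.*

*Proof.* By the Varshamov–Gilbert bound [19, Lemma 2.9], there are at least $2^{I/8}$ vectors $s$ with pairwise Hamming distances at least $I/8$. For two of them, let $\varphi=\sum_i(s_i-s_i')\varphi_i$, so that $\|\varphi\|_{H^1}\le C$. The states are uniformly Lipschitz and bounded away from zero on $\Omega_0$. Testing (3.1) with $\varphi/u_{s'}$ gives

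$$\rho/C\le\int(w_s-w_{s'})\varphi\le C\|u_s-u_{s'}\|_{H^1}.$$

By Lemma 5.1 and the convexity of $\operatorname{TV}$, the objective at the midpoint of $(u_s,w_s)$ and $(u_{s'},w_{s'})$ is at most

$$m-\tfrac\gamma4\|u_s-u_{s'}\|_{H^1}^2<m-\varepsilon.$$

No set of an $\varepsilon$-certificate can contain both points. $\square$

Only global minimizers enter this argument. The bounds therefore persist under domain reductions that discard suboptimal points.

We apply the lemma three times. Let $k$ be a large integer and $h=1/(2k)$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]$.

**Theorem 1.1(2).** Take $\phi=\chi(x_1)e_1$. Then $c$ is regular, and the instance does not depend on $k$. With $t_i=\frac14+ih$, let

$$w_0=w_\ell+\frac\delta k\sum_{i=1}^k1_{\{x_1>t_i\}},\qquad b_i=\frac\delta k\,1_{\{t_{i-1}<x_1<t_i\}}.$$

Every $w_s$ is a nondecreasing staircase in $x_1$ and is calibrated. Let $\varphi_i$ be a fixed bump function, rescaled to the intersection of the $i$-th slab with $\Omega_0$ and to height $h$. Lemma 5.2 applies with $I=k$ and $\rho=h^2$. We choose $k$ of order $\varepsilon^{-1/4}$. $\square$

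**Theorem 1.1(3), lower bound.** Divide $\Omega_0$ into cubes $Q_i$ of side $h$. Let $w_0=w_\ell$ and $b_i=\delta1_{Q_i}$, and let $\varphi_i$ be a bump of height $h$ in $Q_i$. Lemma 5.2 applies with $I=k^n$ and $\rho=h$. We choose $k$ of order $\varepsilon^{-1/2}$. $\square$

**Theorem 1.1(4).** We may assume $n\ge2$ and write $x=(x_1,x')$. Fix $\theta\in C_c^\infty((0,1)^{n-1})$ with values in $[0,1]$ that equals one on a small cube. Divide $(\frac14,\frac34)^{n-1}$ into cells of side $h$ with lower corners $x_l'$, and put

$$b(x')=h^2\sum_l\theta^2\Big(\frac{x'-x_l'}h\Big),\qquad t_i=\tfrac14+2h^2i\quad(0\le i<k^2).$$

Then $|\nabla^2b|\le C$ and $|\nabla b|^2\le Cb$. We define

$$a(x)=\nabla b(x')\sum_i\Big(1-\Big|\frac{x_1-t_i}{b(x')}-1\Big|\Big)_+,\qquad\phi=\chi(x_1)\frac{(1,-a)}{\sqrt{1+|a|^2}},$$

with $a=0$ where $b=0$. The field $a$ is continuous, and

$$|\nabla_{x'}a|+|a|\,|\partial_1a|\le C\big(|\nabla^2b|+|\nabla b|^2/b\big)\le C.$$

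Hence $\operatorname{div}\phi$ is bounded independently of $k$. Moreover, $\phi$ is the unit normal to all planes $x_1=t_i$ and to all graphs $x_1=t_i+b(x')$.

Let $w_0=w_\ell+\delta k^{-2}\sum_i1_{\{x_1>t_i+b(x')\}}$. For each $i$ and each cell, take as perturbation $\delta k^{-2}$ times the indicator of the lens $\{t_i<x_1<t_i+b(x')\}$ over that cell. All resulting controls jump upwards across parts of these planes and graphs, so they are calibrated.

Each lens contains a box with one side $h^2$ and $n-1$ sides of order $h$. We take a bump of height $h^2$ in this box as test function. Lemma 5.2 applies with $I=k^{n+1}$ and $\rho=h^4$. We choose $k$ of order $\varepsilon^{-1/8}$. $\square$

### 5.3 Algorithms with oracle access

The exponent $1/4$ is not specific to convex relaxations. An oracle for $j_0$ is *local* if its answer at $u$ is the same for any two functions that agree in an $L^1$-neighborhood of $u$. Returning the value and the subdifferential is an example.

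**Proposition 5.3.** *Let $\alpha>0$, and let $f,c,L$ be as in the proof of Theorem 1.1(2). Suppose that a deterministic algorithm with a local oracle approximates $m$ within $\varepsilon$ for every convex $L$-Lipschitz $j_0$. For small $\varepsilon$, it needs at least $\exp(\varepsilon^{-1/4}/C)$ queries in the worst case.*

*Proof.* Lemma 5.2 provides at least $\exp(\varepsilon^{-1/4}/C)$ optimal states $u_s$ with pairwise $H^1$-distances at least $5\tau$, where $\gamma\tau^2/4>2\varepsilon$. Put

$$\Psi_s(u)=\Psi(u)-\frac\gamma{4\tau^2}\big(\tau^2-\|u-u_s\|_{H^1}^2\big)_+^2 .$$

The subtracted term has second derivative at most $2\gamma$, so $\Psi_s$ is convex on $\mathcal U$. Define $j_s$ by (5.1) with $\Psi_s$ in place of $\Psi$. The optimal value is zero for $j_0$ and at most $-\gamma\tau^2/4$ for $j_s$.

Consider a query $u$. By strong convexity, the points $\tilde u$ that attain the infimum in (5.1) up to $\gamma\tau^2$ form a set of $H^1$-diameter at most $2\tau$. This set meets at most one of the balls of radius $\tau$ around the $u_s$. Since $0\le\Psi-\Psi_s\le\gamma\tau^2/4$, we have $j_s=j_0$ near $u$ for every other $s$.

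If the algorithm makes fewer queries on $j_0$ than there are states $u_s$, it thus receives the same answers for some $j_s$. It then errs on one of these two instances. $\square$

## 6 Conclusion

For regular data, the total variation penalty reduces the worst-case size of an optimality certificate for (OCP) from $\exp(\Theta(\varepsilon^{-n/2}))$ to $\exp(\Theta(\varepsilon^{-1/4}))$. In terms of this exponent, two- and three-dimensional domains are no harder than an interval.

The result is asymptotic. Its constants come from a compactness argument, the convex subproblems are solved exactly in function space, and the algorithm does not verify the covering that it produces with high probability. The hard objective is specially constructed, so a smaller exponent may hold for quadratic tracking functionals. We have also not determined whether $(n+1)/8$ is the correct exponent for merely bounded $c$.

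## A Appendix

The following lemma is a special case of the entropy bounds for smoothly parameterized dictionaries in [18]. We include a proof to show that the constant does not depend on the curve.

**Lemma A.1.** *Let $\Gamma:[0,1]\to X$ be continuous and satisfy (4.4) with $C_0=1$. Its absolutely convex hull $A$ satisfies $\log\mathcal N(A,s)\le Cs^{-1/2}$ for all $s>0$, with an absolute constant $C$.*

*Proof.* We expand $\Gamma$ into differences of its piecewise linear interpolants on successive dyadic grids. This gives $A\subset\sum_{k\ge0}A_k$, where $A_k$ is the absolutely convex hull of at most $2^{k+1}$ vectors of norm at most $2^{-3k/2}$.

We use Maurey's sampling argument. A point of $A_k$ is the expectation of a random vector that equals zero or a signed generator. The mean of $l$ independent copies has mean square error at most $2^{-3k}/l$. Hence $A_k$ is covered by $\binom{2^{k+2}+l}{l}$ balls of radius $2^{-3k/2}l^{-1/2}$.

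Fix an integer $J\ge0$ and distinguish three ranges.

- For $k<J$, take $l=2^k$. Cover each resulting ball within the span of $A_k$ by balls of radius $2^{k-3J}$. A volume comparison bounds the logarithm of their total number by $C2^k(1+J-k)$.
- For $J\le k\le2J$, take $l=2^{2J-k}$. The radius is $2^{-J-k}$, and the logarithm of the number of balls is at most $C2^{2J-k}(1+k-J)$.
- For $k>2J$, use one ball of radius $2^{-3k/2}$.

Summing the radii and the logarithms gives $\log\mathcal N(A,C4^{-J})\le C2^J$. Since $\mathcal N(A,s)=1$ for $s\ge1$, the claim follows. $\square$
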